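# Short Proofs and a Correction for RVI Q-Learning in Average-Reward Dynamic DCOPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2014) proposed *Markovian Dynamic DCOPs* (MD-DCOPs) and stated two theorems about them: the optimal value function splits into one term per constraint, and the Distributed RVI Q-learning algorithm converges to an optimal solution. The second, their main theorem, is false as stated. This paper has three contributions: (*i*) We prove the decomposition theorem, at full strength, in one paragraph; (*ii*) We repair the algorithm and give a short, self-contained proof that the repaired version converges in every unichain MD-DCOP; and (*iii*) We refute the original convergence theorem with two examples, which also show that neither of our two repairs can be dropped.

## Introduction

In a *Distributed Constraint Optimization Problem* (DCOP), a team of agents sets variables so as to maximize a sum of local rewards. An MD-DCOP adds a state that responds to these choices through unknown Markovian dynamics. To learn a policy with the best average reward, Nguyen et al. (2014) spread RVI Q-learning (Abounadi, Bertsekas, and Borkar 2001) over the constraints, with one Q-table for each. They decompose the optimal value function (their Theorem 2) and infer that the algorithm reaches an optimal solution (their Theorem 3).

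Unfortunately, the inference fails, and so does its conclusion. A variable can affect the future reward of a constraint that does not contain it, and the local tables miss this effect. In addition, a rarely tried action can receive too little total step size for its value to be learned.

We therefore do not prove their Theorem 3 as stated. We disprove it, and we prove its conclusion for an algorithm with wider tables and balanced step sizes. Both the decomposition and the convergence follow from one fact: a unichain process cannot be trapped in two disjoint sets of states. The convergence proof needs no differential equation, contraction estimate, or separate stability theorem. We import only the solvability of the optimality equation and martingale convergence.

## Background: Markovian Dynamic DCOPs

An MD-DCOP has a finite set $S$ of joint states, a finite set $D$ of joint values, and real-valued constraints $f_1,\dots,f_m$. Constraint $f_i$ depends on a local state $s_i$ and on the part $d_i$ of the joint value that lies in its scope. The total reward is $F=\sum_i f_i$, and the transition law is $P(s'\mid s,d)=\prod_i P_i(s_i'\mid s_i,d_i)$.

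We call $k=(s,d)$ a *pair*, regard each $f_i$ as a function of pairs, and put $N=|S||D|$. The pair at time $t$ is $k^t=(s^t,d^t)$, and we condition on the initial pair $k^0$. For $v\in\mathbb R^S$, let $(Pv)(k)=\sum_{s'}P(s'\mid k)v(s')$. Norms are maximum norms. Products of vectors, and sums of a vector and a scalar, are taken coordinatewise. A policy $\pi:S\to D$ is *greedy* for $Q$ if $\pi(s)$ maximizes $Q(s,\cdot)$ for every $s$.

We assume that the problem is *unichain*: every policy has a single recurrent class. This covers the setting of Nguyen et al., in which each state can lead to every other. Call a nonempty set $C\subseteq S$ a *trap* if each $s\in C$ has a joint value $d$ with $P(C\mid s,d)=1$. Then

$$\text{any two traps intersect,}\tag{U}$$

since a policy that stays inside each of two disjoint traps has at least two recurrent classes.

## Motivating Example

Take variables $x,y\in\{0,1\}$ and a variable $z$ with a single value. Constraint $f_1$ has scope $\{x,y\}$ and local state $s\in\{0,1\}$. Constraint $f_2$ has scope $\{y,z\}$ and a single local state. Let

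$$f_1=(3-s)\,\mathbb 1[y=s],\qquad f_2=2y,\qquad \Pr(s'=x)=3/4 .$$

The best choice of $y$ is $y=s$, which earns a total of 3 in state 0 and 4 in state 1. The team should thus steer toward state 1 by setting $x=1$. However, $x$ occurs only in $f_1$, whose share of the reward is 3 in state 0 and 2 in state 1. The only table that sees $x$ therefore steers the wrong way. We make this rigorous in Theorem 4.

## Distributed RVI Q-Learning

### (Centralized) RVI Q-Learning

Let $\chi_t\in\mathbb R^{S\times D}$ be the indicator vector of $k^t$. For a reward function $R$, the centralized update is

$$Q^{t+1}=Q^t+\alpha_t\big[R(k^t)+V_{Q^t}(s^{t+1})-Q^t(k^t)-Q^t(k^0)\big]\chi_t .\tag{1}$$

In the *control* form, $V_Q(s)=\max_dQ(s,d)$. In the *evaluation* form, $V_Q(s)=Q(s,\Phi(s))$ for a fixed policy $\Phi$. The steps $\alpha_t\ge0$ are bounded by a constant. Both $d^t$ and $\alpha_t$ may be random and depend on the past. Given the history up to and including these choices, $s^{t+1}$ has law $P(\cdot\mid k^t)$.

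### Algorithm Description

**The original algorithm.** Nguyen et al. keep a table $Q_i(s,d_i)$ for each constraint. Let $\pi^t$ be greedy for $Q^t=\sum_iQ_i^t$. At time $t$, they add

$$\gamma(t)\big[f_i(k^t)+Q_i^t\big(s^{t+1},\pi^t(s^{t+1})_i\big)-Q_i^t(s^t,d_i^t)-Q_i^t(s^0,d_i^0)\big]\tag{2}$$

to the entry $Q_i(s^t,d_i^t)$. Here $\gamma\ge0$ is a *schedule*, that is, a deterministic sequence with $\sum\gamma(t)=\infty$ and $\sum\gamma(t)^2<\infty$. They allow any exploration strategy and propose a particular bandit rule.

**The repaired algorithm.** We make two changes. First, each table is indexed by whole pairs:

$$Q_i^{t+1}=Q_i^t+\alpha_t\big[f_i(k^t)+Q_i^t\big(s^{t+1},\pi^t(s^{t+1})\big)-Q_i^t(k^t)-Q_i^t(k^0)\big]\chi_t .\tag{3}$$

This has a real cost, because computing $\pi^t$ is no longer a DCOP on the original constraint graph. Second, the steps must be balanced.

**Definition 1** *The steps are* balanced *if, almost surely, $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$, and the vector series $\sum\alpha_t(\chi_t-1/N)$ converges.*

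The last condition says that, for any two pairs, the difference between the total steps they have received converges. Here are two ways to obtain balanced steps.

- *Rounds.* Take any schedule $\gamma$ and any exploration strategy that almost surely visits every pair infinitely often. End a round once it has visited every pair. In round $n$, give step $\gamma(n)$ to the first visit to each pair and step 0 to repeat visits. During that round, any two totals differ by at most $\gamma(n)$, which tends to 0.
- *Visit counts.* Suppose each pair $k$ has a positive limiting frequency $\mu(k)$, and give step $1/n$ to its $n$th visit. The totals are harmonic numbers, so the difference for $k$ and $k'$ tends to $\ln(\mu(k)/\mu(k'))$.

### Theoretical Properties

Theorems 1–3 are numbered to match their counterparts in Nguyen et al. The first is classical and defines the target of learning.

**Theorem 1 (Puterman 2005, Section 8.4)** *In a finite unichain MDP, there are $\rho^*\in\mathbb R$ and $V^*\in\mathbb R^S$ with $V^*(s^0)=0$ such that $Q^*=F-\rho^*+PV^*$ satisfies $V^*(s)=\max_dQ^*(s,d)$. The optimal average reward is $\rho^*$, and every policy greedy for $Q^*$ attains it.*

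**Theorem 2** *Let $\Phi$ be greedy for $Q^*$. For each $i$, there are unique $\rho_i^*$ and $V_i^*$ with $V_i^*(s^0)=0$ and*

$$V_i^*(s)+\rho_i^*=(f_i+PV_i^*)(s,\Phi(s))\quad\text{for all }s.\tag{4}$$

*Moreover, $V^*=\sum_iV_i^*$ and $\rho^*=\sum_i\rho_i^*$.*

**Proof:** Let $P_\Phi$ be the transition matrix of $\Phi$. Consider the linear map $\Lambda(v,\rho)=v+\rho-P_\Phi v$ from the $|S|$-dimensional space $\{(v,\rho):v(s^0)=0\}$ to $\mathbb R^S$. Suppose $\Lambda(v,\rho)=0$. Evaluating at a maximizer of $v$ gives $\rho\le0$, and at a minimizer gives $\rho\ge0$. Hence $v=P_\Phi v$, so the maximizers of $v$ form a trap, as do the minimizers. By (U), $v$ is constant and thus zero. Therefore $\Lambda$ is bijective, and (4) has a unique solution. Both $\sum_i(V_i^*,\rho_i^*)$ and $(V^*,\rho^*)$ are mapped by $\Lambda$ to $s\mapsto F(s,\Phi(s))$, so they are equal. ■

Averaging (4) over the stationary distribution of $\Phi$ shows that $\rho_i^*$ is the average reward of $f_i$. To recover the local Q-values of the original statement, set $Q_i^*(s,d_i)=(f_i-\rho_i^*+PV_i^*)(s,d)$, where $d$ equals $d_i$ on the scope of $f_i$ and follows $\Phi(s)$ elsewhere. Then (4) reads $V_i^*(s)=Q_i^*(s,\Phi(s)_i)$.

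We now turn to learning. We use the fact that a square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum (Williams 1991, Section 12.13).

**Lemma 1** *Run (1), in either form, with balanced steps. Start at a fixed time $T$ from any table determined by the history so far. If $\bar Q$ satisfies*

$$\bar Q=R+PV_{\bar Q}-\bar Q(k^0),\tag{5}$$

*then $Q^t\to\bar Q$ almost surely.*

**Proof:** Define

$$e_t=Q^t-\bar Q,\qquad v_t=V_{Q^t}-V_{\bar Q},\qquad M_t=1+\max_{T\le u\le t}\|e_u\| .$$

In both forms, $(e,v)=(e_t,v_t)$ satisfies

$$\min_de(s,d)\le v(s)\le\max_de(s,d)\quad\text{for all }s.\tag{6}$$

Let $\Omega$ be the set of limit points of $(e_t,v_t)/M_t$. It is nonempty and compact, and its elements satisfy (6). We will show that $\Omega=\{0\}$.

Put $h(e,v)=Pv-e-e(k^0)$ and $h_t=h(e_t,v_t)$. By (1) and (5),

$$e_{t+1}=e_t+\alpha_t\chi_t(h_t+\xi_t),\qquad \xi_t=V_{Q^t}(s^{t+1})-(PV_{Q^t})(k^t).$$

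The scalar $\xi_t$ has conditional mean zero. We have $|\xi_t|\le2(1+\|\bar Q\|)M_t$ and $\|h_t\|\le3M_t$. Since $Q\mapsto V_Q$ is 1-Lipschitz, the increments of $e_t$, $h_t$ and $M_t$ are all $O(\alpha_tM_t)$.

**Step 1:** *We absorb the asynchrony and the noise.* Consider the tails

$$b_t=\sum_{u\ge t}\alpha_u(\chi_u-1/N),\qquad r_t=\sum_{u\ge t}\alpha_u\chi_u\xi_u/M_u .$$

Almost surely both exist and tend to zero, the first by balance and the second by martingale convergence. Fix a sample path on which this and Definition 1 hold. The rest of the proof is deterministic. The vector $y_t=e_t+b_th_t$ satisfies

$$y_{t+1}-y_t=\frac{\alpha_t}{N}h_t+\alpha_t\chi_t\xi_t+b_{t+1}(h_{t+1}-h_t).$$

Dividing by $M_t$ gives

$$\frac{y_{t+1}}{M_t}+r_{t+1}=\frac{y_t}{M_t}+r_t+\frac{\alpha_t}{N}\Big(\frac{h_t}{M_t}+o(1)\Big).\tag{7}$$

**Step 2:** *If a linear functional $\ell(e)$ has maximum $L>0$ on $\Omega$, then some maximizer $(e,v)$ has $\ell(h(e,v))\ge0$.*

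Let $g_t=\ell(y_t/M_t+r_t)=\ell(e_t/M_t)+o(1)$. Then $\limsup g_t=L$ and $g_{t+1}-g_t\to0$. If the claim fails, compactness gives an $\varepsilon\in(0,L)$ such that, for all large $t$,

$$g_t>L-\varepsilon\quad\Longrightarrow\quad\ell(h_t/M_t)\le-\varepsilon .$$

At large times with $g_t>L-\varepsilon$, we have $\ell(y_{t+1})/M_t=g_t+o(1)>0$. Since $M_{t+1}\ge M_t$, Equation 7 yields

$$g_{t+1}\le\ell\Big(\frac{y_{t+1}}{M_t}+r_{t+1}\Big)\le g_t-\frac{\varepsilon\alpha_t}{2N}.$$

As $\sum\alpha_t=\infty$, the sequence $g_t$ is at most $L-\varepsilon$ infinitely often. It cannot increase while above that level, so each later excursion overshoots by at most one increment. Hence $\limsup g_t\le L-\varepsilon$, a contradiction.

**Step 3:** *For every $(e,v)\in\Omega$, the vector $e$ is constant.*

Suppose that the largest value of $\max e-\min e$ on $\Omega$ is $L>0$. Among the points attaining it, choose one whose sets $A=\operatorname{argmax}e$ and $B=\operatorname{argmin}e$ have the largest total size. Let $\ell$ be the mean over $A$ minus the mean over $B$. Its maximum on $\Omega$ is $L$.

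Let $(e,v)$ now be the maximizer given by Step 2. Since $\ell(e)=L\ge\max e-\min e$, this $e$ is maximal throughout $A$ and minimal throughout $B$. By the choice of $A$ and $B$, it has no other maximizers or minimizers.

By (6), $Pv-e$ is nonpositive on $A$ and nonnegative on $B$. Since $\ell$ vanishes on constants, $\ell(Pv-e)=\ell(h(e,v))\ge0$. Hence $Pv=e$ on $A\cup B$.

It follows that each pair in $A$ leads with probability one into $S^+=\{s:v(s)=\max e\}$, which is therefore nonempty. By (6), each $s\in S^+$ has a pair $(s,d)\in A$. So $S^+$ is a trap. In the same way, $S^-=\{s:v(s)=\min e\}$ is a trap. The two are disjoint, which contradicts (U).

**Step 4:** *The constant is zero.*

By Step 3 and (6), $h(e,v)=-e$ on $\Omega$. If some $e$ were nonzero, one of the functionals $\ell(e)=\pm e(k^0)$ would have a maximum $L>0$. Every maximizer would have $\ell(h(e,v))=-L$, contrary to Step 2. Thus $e_t/M_t\to0$.

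If $M_t$ were unbounded, then $\|e_t\|/M_t=1-1/M_t$ would tend to 1 along the times at which $M_t$ increases. So $M_t$ is bounded, and $e_t\to0$. ■

The next lemma identifies the limit of a single table. With $\Phi$, $V_i^*$ and $\rho_i^*$ as in Theorem 2, let $\bar Q_i=f_i+PV_i^*+c_i$, where the constant $c_i$ makes $\bar Q_i(k^0)=\rho_i^*$.

**Lemma 2** *Suppose that table $i$ follows (3) with balanced steps, however the other tables are updated. Then $Q_i^t\to\bar Q_i$ almost surely on the event that $\pi^t=\Phi$ for all large $t$.*

**Proof:** By (4), $\bar Q_i(s,\Phi(s))=V_i^*(s)+\rho_i^*+c_i$. So $\bar Q_i$ satisfies the evaluation form of (5) with $R=f_i$. For each $T$, run the evaluation form of (1) from $Q_i^T$ at time $T$, using the same trajectory and steps. By Lemma 1, almost surely all these runs converge to $\bar Q_i$. If $\pi^t=\Phi$ for all $t\ge T$, then $Q_i^t$ coincides with the run started at $T$. ■

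**Theorem 3** *In any unichain MD-DCOP, run (3) with balanced steps, arbitrary initial tables and arbitrary tie-breaking. Almost surely,*

$$\sum_iQ_i^t\ \to\ Q^*+\rho^*-Q^*(k^0),$$

*and $\pi^t$ is optimal for all large $t$. If $Q^*$ has only one greedy policy, then also $Q_i^t\to\bar Q_i$ for every $i$.*

**Proof:** Since $\pi^t$ is greedy for $Q^t=\sum_iQ_i^t$, summing (3) over $i$ gives the control form of (1) with $R=F$. The stated limit satisfies (5) by Theorem 1, so Lemma 1 gives convergence. There are finitely many pairs, so for large $t$ every policy greedy for $Q^t$ is greedy for $Q^*$, and hence optimal. The last claim follows from Lemma 2. ■

## Counterexamples

Nguyen et al. define a solution to be a policy, so their theorem asserts that $\pi^t$ is eventually optimal. Convergence of $Q^t$ to $Q^*$ up to a constant would imply the same. The following theorem refutes both readings.

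**Theorem 4** *The original algorithm (2) fails in each of the following cases, although all transition probabilities are positive.*

*(a) In the motivating example, draw the joint values independently and uniformly. For every schedule, initialization and tie-breaking rule, $\pi^t$ is almost surely suboptimal infinitely often.*

*(b) With the bandit rule of Nguyen et al., zero initial tables and $\gamma(t)=1/(t+1)$, there is a one-state, one-constraint problem in which $\pi^t$ is suboptimal for all $t\ge1$.*

**Proof of (a):** Substitution gives $V^*(s)=s$ and $\rho^*=15/4$. The only policy greedy for $Q^*$ is $\Phi$, which sets $x=1$ and $y=s$. Both states are recurrent under every policy, so $\Phi$ is the only optimal policy. For $i=1$, Equation 4 is solved by $V_1^*(s)=-s$ and $\rho_1^*=9/4$. Thus

$$\bar Q_1(s,x,y)=(3-s)\,\mathbb 1[y=s]-x/2+\text{constant}.$$

The steps $\alpha_t=\gamma(t)$ are balanced. To see this, write $s^{t+1}=x^t\oplus\eta^t$ with independent Bernoulli$(1/4)$ bits $\eta^t$. The pairs $k^1,k^3,\dots$ are independent and uniform on the eight possibilities, and so are $k^2,k^4,\dots$. Hence $\sum_{t\ge1}\gamma(t)(\chi_t-1/8)$ splits into two convergent martingales.

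Since $z$ has one value, $Q_1$ is already indexed by whole pairs, and for this table (2) is the same as (3). By Lemma 2, almost surely on the event that $\pi^t$ is eventually $\Phi$,

$$Q_1^t(s,0,s)-Q_1^t(s,1,s)\to1/2 .$$

The table $Q_2$ does not depend on $x$. So on this event $\Phi$ is eventually not greedy for $Q_1^t+Q_2^t$, a contradiction. The event therefore has probability zero. ■

**Proof of (b):** Take two joint values $a$ and $b$, with rewards 9 and 10. The bandit rule (their Equation 7) maximizes $Q^t(d)+\sqrt{4\ln t/n^t(d)}$, where $n^t(d)$ counts the earlier plays of $d$. Untried values are played first, and we let $a$ be the value that wins the initial tie. After times 0 and 1, we have $Q(a)=9$ and $Q(b)=5$.

Suppose that $Q(a)=9$ and $5\le Q(b)<6$ at time $t\ge2$. Playing $a$ changes nothing. Playing $b$ raises $Q(b)$ by $(10-Q(b))/(t+1)<5/t$. If $b$ has been played $n$ times, it can be chosen only when $\sqrt{4\ln t/n}>3$, which forces $t>e^{9n/4}>9^n$. By induction, the total later increase of $Q(b)$ is at most $5\sum_{n\ge1}9^{-n}=5/8$, and the supposition holds forever. The greedy value is always $a$. ■

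In (b), both values are still played infinitely often: the plays of $b$ are exponentially sparse, and if they stopped, its bonus would diverge while that of $a$ vanished. The steps in (a) are balanced, and the table in (b) is indexed by whole pairs. Neither repair is therefore enough without the other.

In fact, the original tables cannot always represent $Q^*$. Keep the scopes $\{x,y\}$ and $\{y,z\}$, make all variables and local states binary, and let $f_i=\mathbb 1[y=s_i]$. Let $s_1'=x$ and $s_2'=z$ hold independently, each with probability $3/4$. Up to constants, $V^*=\mathbb 1[s_1=s_2]$ and $Q^*=F+\frac14\mathbb 1[x=z]$. This is not of the form $Q_1(s,x,y)+Q_2(s,y,z)$, so no update rule on those tables can make their sum converge to $Q^*$.

## Related Work

**Related Convergence Proofs:** The closest result to Lemma 1 is that of Abounadi, Bertsekas, and Borkar (2001). They analyze a limiting differential equation, and rely on Borkar and Meyn (2000) for boundedness and on Borkar (1998) for asynchrony. Wan, Yu, and Sutton (2024) extend that approach to weakly communicating MDPs. These works allow more general offsets than $Q(k^0)$, and our balance condition is a variant of their step-size conditions. Recent finite-time analyses use a specially built seminorm for lazy Q-learning (Chen et al. 2026) or linear regularity for synchronous updates (Kar et al. 2026). We obtain no rates. What we claim for Lemma 1 is its short proof, rather than its conclusion.

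The ingredients of that proof have precedents. Rescaling by the size of past iterates appears in Tsitsiklis (1994). Adding the tail of a convergent series to an iterate is the perturbation method of Kushner and Yin (2003). Step 2 is a discrete version of the fluctuation lemma of Hirsch, Hanisch, and Gabriel (1985), and Step 3 adapts the classical maximum principle for Markov chains. Applying them to the rescaled error gives boundedness and convergence together.

**Related Decompositions:** Nguyen et al. derive Theorem 2 through auxiliary MDPs with penalized rewards. We use instead the standard linearity of policy evaluation, which also underlies Q-decomposition (Russell and Zimdars 2003). The summation in the proof of Theorem 3 is known for discounted rewards (Laroche et al. 2017; Juozapaitis et al. 2019).

**Related Negative Results:** Wang et al. (2020) study the limitations of additive value factorization. Chen and Nanda (2025) and Antrobius and Zhang (2026) show that steps indexed by global time can defeat other average-reward algorithms. We know of no earlier counterexample to the theorem of Nguyen et al. Their proof sketch treats the map behind each local update as non-expansive. That map reads $Q_i$ at a maximizer of the *sum* of the tables, so it is not even continuous. For example, with $Q_2=(1,0)$, moving $Q_1$ from $(0,1-\varepsilon)$ to $(0,1+\varepsilon)$ moves the value read from $Q_1$ from $0$ to $1+\varepsilon$.

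## Conclusions

The optimal value function of an MD-DCOP decomposes because policy evaluation is an invertible linear problem. The decomposition does not make the local tables rank joint values correctly, and the original Distributed RVI Q-learning algorithm can fail to reach an optimal policy. With tables indexed by whole pairs and with balanced steps, convergence follows from the same maximum principle as the decomposition, at the price of the sparse structure of the greedy step.
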